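# Adjusting for a functional covariate that cannot be learned: minimax rates in varying coefficient partially functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much a functional covariate $X$ costs in estimating the remaining coefficients of a partially functional linear model, with no condition on the spectrum of its covariance operator. The slope has $L_2$ norm at most $R\ge1$, and $E\|X\|^m\le1$ for some $2\le m\le\infty$. The coefficient functions have Hölder order $q>1$, and a small-ball condition separates the scalar covariates from the linear functionals of $X$. Put $\rho=\min\{1,R/\sqrt{n\log n}\}$. The minimax error is $\rho$ for constant coefficients. For varying coefficients it is $\rho^{(2q+1)/(2q+1+2/m)}$ in $L_2$ and $\rho^{2q/(2q+1+2/m)}$ in the supremum norm. We prove these rates up to a factor $\log\log n$, whenever they exceed the rates without $X$ by a power of $n$. Hence the coefficients can be estimated consistently in a range of $R$ where the minimax error of predicting the functional effect diverges. For $R=1$ and finite $m$, Stone's exponent survives in $L_2$ but not in the supremum norm.

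**Keywords** Functional linear model · Varying coefficient model · Minimax rate · Uniform convergence · Accelerated gradient method · Moment matching

## 1 Introduction

Curves often enter a regression as confounders, while the effects of interest belong to a few scalar covariates. The theory of regression on curves usually describes them through the spectrum of their covariance operator. For example, see Cardot et al. (2003) and Hall and Horowitz (2007).

Many models combine the two kinds of covariates. Aneiros-Pérez and Vieu (2006) added a linear part to a nonparametric functional regression; Zhang et al. (2007) and Shin (2009) added one to the functional linear model; Lv et al. (2021) obtained minimax rates when that part is high-dimensional; Peng et al. (2016) let its coefficients vary with an index. The last authors concluded that the random function affects neither the global nor the uniform rate of their estimators, whatever its eigenvalues. However, their Assumption (A4) requires $\|X\|\le C_2$ and bounds the covariance operator below by $C_3>0$ on spline spaces of growing dimension $K$. Taking traces gives $KC_3\le C_2^2$, so no process satisfies it. This leaves their question: what does a functional covariate cost when its covariance is arbitrary?

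Related questions have been studied for other nuisance components. Wahl (2014) bounded the cost by the approximation error of a nuisance space of dimension below $n$; Hirshberg and Wager (2021) obtained efficient estimators over Donsker classes; Armstrong et al. (2020) derived optimal linear procedures under a norm bound, conditionally on the design; Gu et al. (2026) and Hu and Simchi-Levi (2026) expressed the error through the accuracy of nuisance learners. For a slope of norm $R$, both learning the functional effect and conditioning on the design meet a barrier at $R/\sqrt n$ (Example 1).

We show that, under a small-ball identifiability condition, the cost is governed by $R/\sqrt{n\log n}$ instead. The replacement of $n$ by $n\log n$ is familiar for discrete distributions (Valiant and Valiant 2011; Wu and Yang 2019), and it occurs in the lower bound of Zeng et al. (2024) for discrete confounders. The closest regression result that we know is that of Kong and Valiant (2018). They used polynomial approximation to estimate the noise variance with fewer observations than dimensions. For unknown covariance, their covariates are linear images of independent coordinates. Our upper bounds need only a moment of $\|X\|$ and identifiability, in any dimension. They exceed our lower bounds by at most a factor $\log\log n$ when the cost dominates by a power of $n$. We do not close that gap.

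The estimator builds an instrument by an accelerated gradient method (Nesterov 2005). As with higher order influence functions (Robins et al. 2008) and double cross-fitting (Newey and Robins 2018), separate subsamples make its sampling errors nearly orthogonal to any fixed function. The difficulty is that a few unusual curves can destroy this property. We remove them by nested trimming at geometrically increasing thresholds, which preserves the acceleration. Filtering of gradients has been used for robustness by Diakonikolas et al. (2019). Our lower bounds adapt the moment matching of Wu and Yang (2019).

Section 2 gives the model and the estimator. Section 3 states the rates, and Sect. 4 contains two examples. Proofs are in the Appendix.

## 2 Model and estimation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $|\cdot|$ for the Euclidean norm. We observe $n$ independent copies of $(W,Y)$, where $W=(X,U,Z)\in L_2[0,1]\times[0,1]\times\mathbb R^p$ and
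$$Y=\langle X,a_0\rangle+a_1(U)Z_1+\cdots+a_p(U)Z_p+\varepsilon .\tag{1}$$

We approximate $a_1,\dots,a_p$ by piecewise polynomials, replace observations with large $\|X\|$ or $|Z|$ by zero, and rescale $X$. The details depend on the loss and are given in the Appendix. Each case leads to $N$ observations from a working model
$$Y=B^T\theta+\langle X,\beta\rangle+e(W)+\varepsilon,\qquad \|X\|\le1,\tag{2}$$
where $B=B(W)\in\mathbb R^K$ and $e$ is an approximation error. Fix $0<\delta<1/6$ and put
$$\mu=\frac{100\log N}{N},\quad k=\Big\lfloor\frac{\delta\log N}{3\log\log N}\Big\rfloor,\quad \Lambda=\log^3N,\quad \tau_j=K\Lambda^j,\quad \alpha_j=\frac j2,\quad A_j=\frac{j(j+1)}4 .$$
Split the sample into three nearly equal parts. Let $\mathbb P_1$ and $\mathbb P_3$ denote averages over the first and third parts.

*Step 1: ridge residuals.* Let $\widehat\Gamma=\mathbb P_1(X\otimes X)$ and $\xi=\{2(\widehat\Gamma+\mu I)\}^{-1/2}X$. For a scalar variable $V$, put
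$$u_V=2\mathbb P_1(V\xi),\qquad \widetilde V=V-\langle\xi,u_V\rangle .$$
This defines $\widetilde Y$ and, coordinatewise, $\widetilde B$.

*Step 2: the instrument.* Let $1=\omega_0\ge\omega_1\ge\cdots\ge\omega_k$ be $\{0,1\}$-valued functions of $W$. Starting from $x_0=z_0=0$ in $L_2[0,1]^K$, consider the population recursion
$$\begin{aligned}
y_j&=(A_{j-1}x_{j-1}+\alpha_jz_{j-1})/A_j, & r_j&=B-\langle\xi,y_j\rangle, & G_j&=E(\omega_jr_j\xi),\\
x_j&=y_j+G_j, & z_j&=z_{j-1}+\alpha_jG_j .
\end{aligned}\tag{3}$$
All operations act separately on the $K$ coordinates. Note that $r_j$ involves only $\omega_1,\dots,\omega_{j-1}$.

Let $L=\lceil8\log N\rceil$ and $n_0=\lfloor N/(4k^2L)\rfloor$. A *run* is recursion (3) with the expectation at each step replaced by an average over $n_0$ unused observations from the second part. Its iterates carry hats.

For $j=1,\dots,k$ in turn, make $L$ new runs as far as $\widehat r_j$. Let $\operatorname{med}_j(W)$ be the median of the $L$ values $|\widehat r_j(W)|$, and set
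$$\omega_j=\omega_{j-1}1\{\operatorname{med}_j\le\tau_j\}.$$
Then make one last run and put $\widehat\psi=A_k^{-1}\sum_{j=1}^k\alpha_j\omega_j\widehat r_j$.

*Step 3: the estimator.* Define
$$\widehat\theta=\{\mathbb P_3(\widehat\psi\widetilde B^T)\}^{-1}\mathbb P_3(\widehat\psi\widetilde Y),\tag{4}$$
with $\widehat\theta=0$ if the matrix is singular. This estimator needs no bound on $\|\beta\|$, and it uses the curves only through their inner products.

## 3 Asymptotic properties

Fix $p\ge1$, $q>1$, $m\in[2,\infty]$ and $\kappa\in(0,1)$. Let $\|\cdot\|_{C^q}$ be the Hölder norm based on $\lceil q\rceil-1$ derivatives. For $R\ge1$, which may depend on $n$, let $\mathcal P(R)$ be the class of models (1) satisfying the following assumptions.

(C1) The density of $U$ lies between $\kappa$ and $1/\kappa$. Also $E(Z_j^2\mid U)\le1$, $E(\varepsilon\mid W)=0$ and $E(\varepsilon^2\mid W)\le1$.

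(C2) $\|a_0\|\le R$, and $\|a_j\|_{C^q}\le1$ for $j=1,\dots,p$.

(C3) $E\|X\|^m\le1$. For $m=\infty$ this means $\|X\|\le1$ almost surely.

(C4) For almost every $u$, all unit vectors $v\in\mathbb R^p$ and all $b\in L_2[0,1]$,
$$P\{|v^TZ-\langle X,b\rangle|\ge\kappa\mid U=u\}\ge\kappa .$$

**Remark 1** Assumption (C4) is a small-ball condition in the sense of Mendelson (2015). Assumption (A5) of Peng et al. (2016) bounds $\operatorname{Cov}(Z\mid X,U)$ below, and it implies (C4) for some $\kappa$ when $Z$ is bounded. We require no smoothness of the slope or of the regression of $Z$ on $X$. The slope need not be identified.

Let $\mathcal R_2$ be the infimum of all $r$ for which some estimator satisfies
$$\sup_{\mathcal P(R)}P\Big\{\max_{1\le j\le p}\|\widehat a_j-a_j\|>r\Big\}\le\frac14 .$$
Define $\mathcal R_\infty$ likewise with the supremum norm, and $\mathcal R_0$ with the subclass in which $a_1,\dots,a_p$ are constant. Put
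$$\rho_n=\min\Big\{1,\frac R{\sqrt{n\log n}}\Big\},\quad \ell_n=\log\log n,\quad \gamma_2=\frac{2q+1}{2q+1+2/m},\quad\gamma_\infty=\frac{2q}{2q+1+2/m}.$$

In the theorems, $\delta>0$ is arbitrary and $c,C>0$ depend only on $p,q,m,\kappa,\delta$. The statements hold for all large $n$, uniformly in $R\ge1$. The lower bounds require $\kappa\le\kappa_0$, where $\kappa_0>0$ is an absolute constant. The upper bounds hold for every $\kappa$, and with probability tending to one.

**Theorem 1** *Under (C1)–(C4), constant coefficients satisfy*
$$c\rho_n\le\mathcal R_0\le C\big(\ell_n\rho_n+n^{\delta-1/2}\big).$$

**Theorem 2** *Under (C1)–(C4), the global error satisfies*
$$c\rho_n^{\gamma_2}\le\mathcal R_2\le C\big\{(\ell_n\rho_n)^{\gamma_2}+n^{\delta-q/(2q+1)}\big\}.$$

**Theorem 3** *Under (C1)–(C4), the uniform error satisfies*
$$c\rho_n^{\gamma_\infty}\le\mathcal R_\infty\le C\big\{(\ell_n\rho_n)^{\gamma_\infty}+n^{\delta-q/(2q+1)}\big\}.$$

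**Theorem 4** *Restrict $\mathcal P(R)$ to models in which $EX=0$ and, given $(X,U)$, the $Z_j$ are independent signs with $1/4\le P(Z_j=1\mid X,U)\le3/4$. The three lower bounds remain valid with $\rho_n$ replaced by*
$$\rho_n'=\min\{1,R/(\sqrt n\log^2n)\}.$$

**Remark 2** In all three problems, uniformly consistent estimation is possible if $R^2=o(n\log n/\ell_n^2)$ and impossible if $R^2\ge cn\log n$. The models of Theorem 4 satisfy Assumptions (A5) and (A6) of Peng et al. (2016). Those stronger conditions can therefore improve the dominant cost by at most a power of $\log n$. We do not determine that power.

**Remark 3** Without $X$, the optimal exponent in both norms is $q/(2q+1)$ (Stone 1982). For bounded curves, it is retained globally exactly when $R^2\le n^{1/(2q+1)+o(1)}$, and uniformly exactly when $R=n^{o(1)}$. For $R=1$ and $2\le m<\infty$ it is retained globally, but the uniform rate is
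$$(n\log n)^{-q/(2q+1+2/m)}$$
up to a factor $\ell_n$.

Where Stone's exponent is retained, our bounds determine only the exponent. The least favourable slopes oscillate rapidly, so the lower bounds do not concern slopes in a fixed Hölder ball.

**Remark 4** The upper bounds hold for $X$ in any separable Hilbert space. They therefore cover nonlinear nuisance effects in a ball of a reproducing kernel Hilbert space, provided the feature map satisfies (C3) and (C4).

## 4 Examples

The constants in Sect. 2 are chosen for the proofs, and we report no simulations. In both examples $p=1$, the coefficient $a_1$ is constant, $U$ is uniform and independent of the other variables, and $(\phi_j)$ is orthonormal.

**Example 1** Let $X=V\phi_J$, where $J$ is uniform on $\{1,\dots,D\}$, $V$ and $Z$ are random signs, and all three are independent.

First take $D=2n$ and give the slope independent random coefficients $\pm R/\sqrt{2n}$. At least half of them do not affect the sample. The minimax mean squared error for predicting $\langle X,a_0\rangle$ is therefore at least $R^2/(4n)$.

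Next take $D=n^3$. With probability tending to one the observed curves are orthonormal. Given such covariates, the parameters $(a_1,a_0)=(\vartheta,0)$ and $(0,\vartheta\sum_iZ_iX_i)$ generate the same responses, and the second slope has norm $|\vartheta|\sqrt n$. So no guarantee that is conditional on the covariates and uniform in the slope improves on the order $\min\{1,R/\sqrt n\}$.

For $R^2=n\sqrt{\log n}$, the prediction error diverges and conditional guarantees do not tend to zero, yet Theorems 1–3 give consistent estimators. The gain comes from averaging over the unknown design distribution. Compare Brown (1990) and Robins and Ritov (1997).

**Example 2** With probability $1-1/(4n)$, let $Z$ be a random sign and $X=Z\phi_1/(2\sqrt n)$. Otherwise let $Z=0$ and $X=\pm\phi_1$. Then $\inf_bE(Z-\langle X,b\rangle)^2\ge1/3$.

With probability at least $3/4$ the sample contains no curve of the second kind. In that event $(\vartheta,0)$ and $(0,2\vartheta\sqrt n\,\phi_1)$ generate the same data, so an error of order $\min\{1,R/\sqrt n\}$ is unavoidable. Thus (C4) cannot be replaced by a bound on residual variance. An untrimmed instrument may rely on such rare curves, which is the reason for the weights $\omega_j$.

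## Appendix: Proofs of Theorems

For the working model (2), assume $E(\varepsilon\mid W)=0$, $E(\varepsilon^2\mid W)\le1$ and, for a constant $C_0$,
$$K\le N^{1/3-2\delta},\qquad |B|^2\le C_0K,\qquad EBB^T\preceq C_0I .\tag{5}$$
Assume also that for all $v$, all $b$, and all events $\mathcal E$ determined by $W$ with $P(\mathcal E^c)\le1/(C_0K)$,
$$E\{1_{\mathcal E}(v^TB-\langle X,b\rangle)^2\}\ge|v|^2/C_0 .\tag{6}$$
Constants in Lemmas 1–3 depend only on $C_0$ and $\delta$, and $N$ is large.

In Lemmas 1 and 2 we condition on the covariates of the first part and suppose that
$$E(\xi\otimes\xi)\preceq I .\tag{7}$$
Always $\|\xi\|^2\le N$ and $\Lambda^k\le N^\delta$. By (7), $\|E(f\xi)\|\le\|f\|_P:=(Ef^2)^{1/2}$ for every function $f$ of $W$.

**Lemma 1** *For any nonincreasing weights, recursion (3) satisfies $E|r_j|^2\le Ck^2K$. Moreover, for every unit vector $v$, the function $\psi=A_k^{-1}\sum_j\alpha_j\omega_jr_j$ satisfies*
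$$\|v^T\psi\|_P\le C,\qquad \|E(v^T\psi\,\xi)\|\le\frac Ck,\qquad E(v^T\psi\,v^TB)\ge\frac12\inf_bE\,\omega_k(v^TB-\langle X,b\rangle)^2 .$$

*Proof* We use Nesterov's estimate sequence, observing that it tolerates decreasing objectives. By linearity we may replace $B$ by the scalar $V=v^TB$. Put
$$F_j(x)=\tfrac12E\,\omega_j(V-\langle\xi,x\rangle)^2,\qquad\psi_j=\omega_jr_j,\qquad Q_j=E(\psi_jV-\psi_j^2/2).$$
Then $\nabla F_j(y_j)=-G_j$, and
$$\begin{aligned}
F_j(x_j)&\le F_j(y_j)-\tfrac12\|G_j\|^2,\\
F_j(y_j)&\le F_{j-1}(x_{j-1})+\langle G_j,x_{j-1}-y_j\rangle,\\
F_j(y_j)&=Q_j-\langle G_j,y_j\rangle .
\end{aligned}$$
The first line follows from (7), the second from convexity and $F_j\le F_{j-1}$, and the third from $\omega_j^2=\omega_j$.

Multiply the three lines by $A_j$, $A_{j-1}$ and $\alpha_j$ and add them. Since $A_j=A_{j-1}+\alpha_j$ and $\alpha_j^2\le A_j$,
$$A_jF_j(x_j)\le A_{j-1}F_{j-1}(x_{j-1})+\alpha_jQ_j-\alpha_j\langle G_j,z_{j-1}\rangle-\tfrac12\alpha_j^2\|G_j\|^2 .$$
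The last two terms equal $\frac12\|z_{j-1}\|^2-\frac12\|z_j\|^2$. Hence
$$A_jF_j(x_j)+\tfrac12\|z_j\|^2\le\sum_{i\le j}\alpha_iQ_i\le\tfrac12A_jEV^2 .\tag{8}$$
Thus $\|z_j\|\le Cj$ and $\|G_j\|=\|z_j-z_{j-1}\|/\alpha_j\le C$. Induction in (3) gives $\|x_j\|,\|y_j\|\le Cj$. Summing over the coordinates of $B$ bounds $E|r_j|^2$.

Finally, $z_k=A_kE(\psi\xi)$. By (8) and Jensen's inequality,
$$F_k(x_k)+\tfrac12A_k\|E(\psi\xi)\|^2+\tfrac12E\psi^2\le E(\psi V)\le\tfrac14E\psi^2+C_0 .$$
This gives the remaining three assertions. □

We compare Step 2 with an ideal procedure, whose weights are $\omega_0^*=1$ and
$$\omega_j^*=\omega_{j-1}^*1\{\operatorname{med}_j\le\tau_j,\ |r_j|\le2\tau_j\}.$$
Its runs, medians and population recursion all use these weights. For a random element $d=(d_1,\dots,d_K)$ of $L_2[0,1]^K$, define weak and strong norms by
$$\|d\|_w^2=\sup_{\|u\|\le1}E|\langle u,d\rangle|^2,\qquad\|d\|_s^2=\sum_lE\|d_l\|^2 .$$

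**Lemma 2** *Conditionally on its weights, each ideal run satisfies*
$$\|\widehat y_j-y_j\|_w\le\frac{\tau_j}{10\sqrt N},\qquad\|\widehat y_j-y_j\|_s\le\sqrt K\Lambda^j .\tag{9}$$
*With probability at least $1-C/N$, the ideal and actual procedures give the same $\widehat\theta$, and $P\{\omega_k^*(W)=0\}\le1/(C_0K)$.*

*Proof* Put $\Delta_j=\widehat y_j-y_j$. Then
$$\widehat G_j-G_j=-E(\omega_j^*\xi\otimes\xi)\Delta_j+\zeta_j ,$$
where, given the past, $\zeta_j$ is the centred average of $n_0$ independent copies of $\omega_j^*(r_j-\langle\xi,\Delta_j\rangle)\xi$.

For each fixed $W$ we have $|\omega_j^*r_j|\le2\tau_j$ and $E|\langle\xi,\Delta_j\rangle|^2\le N\|\Delta_j\|_w^2$. Together with (7), this gives
$$\|\zeta_j\|_w\le n_0^{-1/2}\big(2\tau_j+\sqrt N\|\Delta_j\|_w\big).$$
Similarly, $\|\xi\|^2\le N$, (7) and Lemma 1 give
$$\|\zeta_j\|_s\le(N/n_0)^{1/2}\big(Ck\sqrt K+\|\Delta_j\|_s\big).$$

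In either norm, let $D_j$ be the larger of the norms of $\widehat x_j-x_j$ and $\widehat z_j-z_j$. Then
$$D_0=0,\qquad\|\Delta_j\|\le D_{j-1},\qquad D_j\le(k+1)D_{j-1}+k\|\zeta_j\| .$$
Since $k(N/n_0)^{1/2}\le C\log^{5/2}N=o(\Lambda)$, induction bounds $D_{j-1}$ by the corresponding right side of (9).

Fix $W$. By (9), one run has $|\widehat r_j(W)-r_j(W)|>\tau_j/2$ with probability at most $1/25$. By Hoeffding's inequality, $\operatorname{med}_j(W)$ differs from $|r_j(W)|$ by more than $\tau_j/2$ with probability at most $N^{-3}$. Call $W$ exceptional at stage $j$ when this happens.

The two procedures agree until a weight is evaluated at an observation that is exceptional at an earlier stage. Each observation is independent of the stages preceding its use. So disagreement has probability at most $kN^{-2}$.

By Markov's inequality, the exceptional sets have total $W$-probability at most $1/N$, except with probability $kN^{-2}$. Any other point with $\omega_k^*=0$ has $|r_j|>\tau_j/2$ for some $j$. By Lemma 1, these points have probability at most $\sum_jCk^2K/\tau_j^2=o(1/K)$. □

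**Lemma 3** *Under (5) and (6), with probability at least $1-CN^{-\delta}$,*
$$|\widehat\theta-\theta|\le C\Big\{\frac{\|\beta\|\log\log N}{\sqrt{N\log N}}+\|e\|_\infty+N^{2\delta}\sqrt{\frac KN}\Big\}.$$

*Proof* We first verify (7), using Theorem 7.7.1 of Tropp (2015). It states that independent centred symmetric matrices $M_i\preceq I$ with $\sum_iEM_i^2\preceq\Sigma$ satisfy, for $t\ge\|\Sigma\|^{1/2}+1/3$,
$$P\Big\{\lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+t/3}\Big).$$

Let $\Gamma=E(X\otimes X)$. Condition (7) says that $\Gamma\preceq2(\widehat\Gamma+\mu I)$, which is automatic if $\|\Gamma\|\le\mu$. Otherwise let $S=(\Gamma+\mu I)^{-1/2}$, let $N_1$ be the size of the first part, and take
$$M_i=S(\Gamma-X_i\otimes X_i)S,\qquad\Sigma=N_1S\Gamma S/\mu,\qquad t=N_1/2 .$$
Then (7) fails with probability at most $8\mu^{-1}e^{-N_1\mu/10}\le1/N$. The bound does not depend on the dimension, so it extends to $L_2[0,1]$ through increasing finite-dimensional projections.

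Chebyshev's inequality also gives $\mathbb P_1BB^T\preceq2C_0I$, except with probability $CK^2/N$. We condition on both events and, by Lemma 2, analyse the ideal procedure given weights with $P(\omega_k^*=0)\le1/(C_0K)$.

Since $\mathbb P_1(\xi\otimes\xi)\preceq I/2$, we have $\|u_V\|^2\le2\mathbb P_1V^2$. Put $u_0=\sqrt2\mu(\widehat\Gamma+\mu I)^{-1/2}\beta$, so that $\|u_0\|\le\sqrt{2\mu}\|\beta\|$. Then
$$\widetilde Y-\widetilde B^T\theta=f_0+\varepsilon-\langle\xi,u_\varepsilon\rangle,\qquad f_0=\langle\xi,u_0\rangle+e-\langle\xi,u_e\rangle .\tag{10}$$
Lemma 1 and (6) yield, for unit $v$,
$$v^TE(\psi\widetilde B^T)v\ge\frac1{2C_0}-\frac Ck,\qquad|E(\psi f_0)|\le C\Big(\frac{\sqrt\mu\|\beta\|}k+\|e\|_\infty\Big).\tag{11}$$

For a fixed function $f$ of $W$, the $W$-expectation of $(\widehat\psi-\psi)f$ equals
$$-A_k^{-1}\sum_j\alpha_j\langle E(\omega_j^*f\xi),\Delta_j\rangle .$$
Also, (9) gives $E|\widehat\psi(W)|^2\le9\tau_k^2$ for each fixed $W$. These two facts and (9) imply
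$$E|\mathbb P_3(\widehat\psi f)-E(\psi f)|^2\le C\tau_k^2\|f\|_P^2/N .\tag{12}$$

Apply (12) to the $K$ coordinates of $\widetilde B$ and to $f_0$, noting that $K\tau_k^2/N\le N^{-4\delta}$. Except with probability $CN^{-\delta}$, the matrix in (4) differs from $E(\psi\widetilde B^T)$ by $o(1)$, and
$$|\mathbb P_3(\widehat\psi f_0)-E(\psi f_0)|\le N^{-\delta}\|f_0\|_P\le CN^{-\delta}(\sqrt\mu\|\beta\|+\|e\|_\infty).$$
By (11), that matrix has a bounded inverse.

It remains to bound the noise in (10). The function $\widehat\psi$ depends only on covariates. Lemma 1 and the strong bound in (9) give $E|\widehat\psi|^2\le CKN^{2\delta}$, where the expectation now includes $W$. Hence
$$E|\mathbb P_3(\widehat\psi\varepsilon)|^2\le CKN^{2\delta-1}.$$
Given the covariates, $u_\varepsilon$ is centred with covariance at most $2I/N_1$. By (7) and $\|\xi\|^2\le N$, we have $\|\mathbb P_3(\widehat\psi\xi)\|_s^2\le CE|\widehat\psi|^2$. So the same bound holds for $E|\mathbb P_3(\widehat\psi\langle\xi,u_\varepsilon\rangle)|^2$.

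Markov's inequality and $\sqrt\mu/k\le C\log\log N/\sqrt{N\log N}$ complete the proof. □

**Lemma 4** *For large $N$ and each $\iota\in\{-1,1\}$, there are a random finitely supported law $Q_\iota$ of a pair $(J,S)\in\mathbb N\times\{-1,1\}$ and a random set of at most $CN\log N$ indices, called heavy, with the following properties.*

*(a) The label $S=s_J$ is a function of $J$. The other indices, called light, have label $\iota$ and total probability at least $1/11$.*

*(b) The two mixture laws of $N$ independent draws, for $\iota=1$ and $\iota=-1$, are within total variation distance $C\log N/N$. A light index is repeated with probability at most $C/N$.*

*Proof* Let $d=\lceil5\log N\rceil$. Let $\lambda_0,\dots,\lambda_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[1/(12d),d/12]$. Lagrange interpolation gives weights $w_i$ such that $f(0)=\sum_iw_if(\lambda_i)$ for all polynomials $f$ of degree at most $d$. The weights alternate in sign, so evaluating the Chebyshev polynomial at zero gives
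$$\sum_i|w_i|=\cosh\Big(d\log\frac{d+1}{d-1}\Big)\le5 .$$

For each $i$, create an independent Poisson number of heavy indices, with mean $2N|w_i|/\lambda_i$. Give each of them mass $\lambda_i$ and label $-\iota\operatorname{sgn}w_i$. Condition on having at most $240Nd$ heavy indices, of total mass at most $20N$. By Chebyshev's inequality this removes probability $O(d/N)$.

Place the heavy indices at random among $1,\dots,N^4$. Spread mass $2N$ evenly over the remaining indices and label them $\iota$. Normalizing the masses defines $Q_\iota$ and proves (a).

Now draw each index an independent Poisson number of times, with mean equal to its mass. A light index is repeated with probability $O(N^{-2})$. Put $f_j(\lambda)=\lambda^{j-1}e^{-\lambda}$ for $j\ge1$. Up to total variation $O(d/N)$, the numbers of indices with label $s$ drawn exactly $j$ times are independent Poisson variables with means
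$$\frac{2N}{j!}\Big\{f_j(0)1\{s=\iota\}+\sum_i|w_i|f_j(\lambda_i)1\{s=-\iota\operatorname{sgn}w_i\}\Big\}.$$

Changing $\iota$ changes this mean by $(2N/j!)\,|f_j(0)-\sum_iw_if_j(\lambda_i)|$. The Taylor terms of $f_j$ of degree at most $d$ cancel. The sum of these changes over $j$ and $s$ is therefore at most
$$20N\sum_{l>d}\frac{(d/6)^l}{l!}\le20N2^{-d}=O(N^{-2}).$$
This sum bounds the total variation distance between the two Poisson arrays.

Given the array, the law of the randomly ordered sample does not depend on $\iota$, because the indices were placed at random. The sample has at least $N$ members except with probability $e^{-cN}$, and its first $N$ members are independent draws from $Q_\iota$. This proves (b). □

*Proof of the upper bounds in Theorems 1–3* It suffices to treat small $\delta$ and to prove the bounds with $2\delta$ in its place. If $\ell_n\rho_n$ exceeds a small constant, the zero estimator suffices. We assume it does not, and define $h$ by
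$$h^{q+1/2+1/m}=\ell_n\rho_n .$$
To discard an observation means to replace its $(X,B,Y)$ by zero. We discard only on the basis of $W$, so (2) is preserved.

*Constant coefficients.* Take $B=Z$. Discard observations with $\|X\|>M$ or $|Z|>M$, where the constant $M$ makes this event have probability at most $\kappa/4$. Then (C4) gives (6). Lemma 3, applied to $X/M$ with $K=p$ and $e=0$, proves the bound in Theorem 1.

*Piecewise polynomials.* Divide $[0,1]$ into $H$ equal cells. Let $g$ be an $\mathbb R^p$-valued polynomial of degree below $q$ on a cell $I$. Remez's inequality for $|g|^2$ gives
$$|g(u)|^2\ge c|I|^{-1}\int_I|g|^2\quad\text{on at least three quarters of }I.\tag{13}$$
Hence, by (C1) and (C4), there is $c_1>0$ such that for every $b$,
$$P\Big\{(g(U)^TZ-\langle X,b\rangle)^2\ge c_1H\int_I|g|^2\ \Big|\ U\in I\Big\}\ge c_1 .\tag{14}$$
We always discard observations with $|Z|^2>8p/c_1$, an event of conditional probability at most $c_1/8$. Taylor's theorem then gives $\|e\|_\infty\le CH^{-q}$.

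*Global error.* Take $H=\lceil n^{1/(2q+1)}\rceil$. Using half of the sample, keep a cell if at most a fraction $c_1/8$ of its curves have $\|X\|>h^{-1/m}$. Let $G$ be the union of the kept cells.

By Hoeffding's inequality, with probability tending to one, $P(\|X\|>h^{-1/m}\mid U\in I)$ is at most $c_1/4$ in every kept cell and at least $c_1/16$ in every other cell. Since $P(\|X\|>h^{-1/m})\le h$, we get $|G^c|\le Ch\le1/4$.

In the other half, discard observations with $U\notin G$ or $\|X\|>h^{-1/m}$. Let $B$ consist of the products of the $Z_j$ with cellwise orthonormal polynomials of degree below $q$ on $G$. Then $K\asymp H$, and (5) holds for small $\delta$ because $q>1$. In each kept cell, the undiscarded part of the event in (14) has probability at least $c/H$. This proves (6).

Apply Lemma 3 to $h^{1/m}X$, with $\|\beta\|\le h^{-1/m}R$. It yields estimators whose errors in $L_2(G)$ are at most
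$$C\{h^{q+1/2}+n^{2\delta-q/(2q+1)}\}.$$
Replace each estimator by a nearest element $\widehat a_j$ of the unit Hölder ball, with distance measured in $L_2(G)$. This at most doubles the error, and $f=\widehat a_j-a_j$ has $\|f\|_{C^q}\le2$.

Consider the maximal dyadic intervals in which $G^c$ has relative measure above $1/4$. They are disjoint, cover $G^c$ up to a null set, and have total length at most $4|G^c|$. By maximality, at least half of each such interval $I$ lies in $G$. Taylor's theorem and (13) give
$$\int_If^2\le C\int_{I\cap G}f^2+C|I|^{2q+1}.$$
Summing yields $\|f\|\le C(\|f\|_{L_2(G)}+h^{q+1/2})$. Since $h^{q+1/2}=(\ell_n\rho_n)^{\gamma_2}$, the bound in Theorem 2 follows.

*Uniform error.* Take $H=\lceil\min\{h^{-1},n^{1/(2q+1)}\}\rceil$ and treat each cell separately. For a constant $L_0$, with probability tending to one every cell supplies $L_0$ independent samples from its conditional law, each of size $N=\lfloor\kappa n/(2HL_0)\rfloor\ge cn^{2/3}$.

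By (C1) and (C3), the event $\|X\|>MH^{1/m}$ has conditional probability at most $c_1/4$ in every cell, for a large constant $M$. Discard it. Form $B$ from polynomials orthonormal for the uniform distribution on the cell. Then $K$ is constant, and (14) gives (6).

By Lemma 3, each sample estimates the polynomial coefficients with error at most
$$C\{H^{1/2+1/m}\ell_n\rho_n+H^{-q}+n^{2\delta}\sqrt{H/n}\}\le C\{h^q+n^{2\delta-q/(2q+1)}\},$$
except with probability $CN^{-\delta}$. The coordinatewise median of the $L_0$ estimates satisfies a bound of the same order except with probability $CN^{-\delta L_0/2}$. This is $o(1/H)$ for large $L_0$. A union bound over the cells, together with $h^q=(\ell_n\rho_n)^{\gamma_\infty}$, proves the bound in Theorem 3. □

*Proof of the lower bounds in Theorems 1–4* For Theorems 1–3, put $T=1$ and $\varrho=\rho_n$. For Theorem 4, let $T$ be the smallest odd integer above $C_1\log n$, with $C_1$ a large absolute constant, and put $\varrho=\rho_n'$.

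For constant coefficients, take $h=1$, $\varphi\equiv1$ and $\vartheta=c_2\varrho$, with $c_2$ small. For varying coefficients, take
$$h=\varrho^{2/(2q+1+2/m)},\qquad\varphi(u)=\varphi_0(u/h),\qquad\vartheta=c_2h^q,$$
where $\varphi_0$ is smooth, nonnegative, supported in $[0,1]$ and has maximum one. In both cases
$$\vartheta^2h^{1+2/m}=c_2^2\varrho^2,\qquad\|\vartheta\varphi\|_{C^q}\le1,\qquad nh\ge\sqrt n .$$
Let $\pi_T\ge c/\sqrt T$ be the probability that $T$ independent random signs sum to $\pm1$, and put $N=\lceil4nh/\pi_T\rceil$.

*The priors.* For a sign $\iota$, draw $T$ independent laws from Lemma 4, with heavy sets $\mathcal H_l$ and labels $s_{l,j}$. Give each heavy index an independent random sign $\eta_{l,j}$. These choices fix a model, whose observations are generated as follows.

Draw $(J_l,S_l)$ independently from the $T$ laws, together with independent signs $V_l$. If $J_l$ is heavy, put $D_l=V_l\eta_{l,J_l}$. Otherwise let $D_l$ be a new independent sign. Let $\nu$ be the number of light $J_l$, and let $\Sigma$ be the sum of the $D_l$ with heavy $J_l$. Condition on $|\sum_lD_l|=1$ and, when $T>1$, also on
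$$\mathcal G=\{\nu\ge T/22,\ |\Sigma|\le\nu/2\}.$$

Independently, let $U$ be uniform, let $Z_2,\dots,Z_p$ be random signs, and let $\varepsilon$ be standard normal. With an orthonormal system $(\phi_{l,j})$, set
$$X=\frac{\varphi(U)}{h^{1/m}\sqrt T}\sum_lV_l\phi_{l,J_l},\qquad Z_1=\sum_lD_l,\qquad Y=\vartheta\varphi(U)\sum_lS_lD_l+\varepsilon .\tag{15}$$

*The assumptions.* Light indices have label $\iota$. So (1) holds with $a_1=\iota\vartheta\varphi$, $a_2=\cdots=a_p=0$ and
$$a_0=\vartheta h^{1/m}\sqrt T\sum_l\sum_{j\in\mathcal H_l}(s_{l,j}-\iota)\eta_{l,j}\phi_{l,j}.$$
For small $c_2$,
$$\|a_0\|^2\le C\vartheta^2h^{2/m}T^2N\log N\le Cc_2^2\varrho^2T^{5/2}n\log n\le R^2 .$$
Also $\|X\|\le h^{-1/m}1\{U\le h\}$. Thus (C1)–(C3) hold. Reversing all $V_l$ and $D_l$ preserves the conditioned law, so $EX=0$ and $Z_1$ is a symmetric sign.

If $T=1$, then with probability at least $1/11$ the index is light, and $Z$ then consists of independent symmetric signs, independent of $(X,U)$. If $T>1$, a ratio of binomial coefficients gives
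$$P\{Z_1=1\mid(J_l,V_l)_{l\le T},U\}=\frac{\nu+1+\Sigma}{2\nu+2}\in\Big[\frac14,\frac34\Big],$$
which verifies the restriction in Theorem 4.

For independent signs with probabilities in $[1/4,3/4]$, any unit $v$ and any real $x$, the variable $\Delta=v^TZ-x$ satisfies $E\Delta^2\ge3/4$ and $E\Delta^4\le C(E\Delta^2)^2$. The Paley–Zygmund inequality therefore gives (C4) in both cases, with an absolute constant $\kappa_0$.

*Indistinguishability.* By Hoeffding's inequality, $P(\mathcal G^c)\le3e^{-cT}$ before conditioning. When $T>1$, omitting the conditioning on $\mathcal G$ thus changes the law of the sample by at most $3ne^{-cT}/\pi_T=o(1)$.

Observations with $U>h$ have the same law in every model. With probability tending to one, at most $2nh$ observations have $U\le h$. With probability tending to one, these can be produced from $N$ unconditioned draws of $(J_l,S_l,V_l,D_l)_{l\le T}$, by keeping those with $|\sum_lD_l|=1$ and applying (15). This rule does not involve $\iota$.

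When no light index is repeated, the $D_l$ can be generated by assigning an independent sign $\eta_{l,j}$ to every observed index, whether heavy or light. This rule does not involve $\iota$ either. By Lemma 4, the two mixture laws of the data are within total variation distance
$$CT\log N/N+o(1)=o(1).$$

The two priors have $a_1=\vartheta\varphi$ and $a_1=-\vartheta\varphi$. Consequently, under some model, any estimator has error at least the norm of $\vartheta\varphi$ with probability at least $1/2-o(1)$. This norm is of order $\varrho$ for constant coefficients, $h^{q+1/2}=\varrho^{\gamma_2}$ in $L_2$, and $h^q=\varrho^{\gamma_\infty}$ in the supremum norm. □
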